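# Learning the Pareto Front of a Typical Linear Bandit: The Trade-off Between Samples and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pareto front identification (PFI) in linear bandits with $L$ objectives and ask which combinations of sample complexity and Pareto regret are possible. In the worst case, precision $\epsilon$ costs order $\epsilon^{-2}$ samples and $\epsilon^{-1}$ regret. We settle the question for typical instances, up to logarithms in fixed dimension. The arm set is any convex set, such as the mixtures of finitely many arms, and the parameter is drawn from a smooth prior. The optimal sample complexity is then $\epsilon^{-2L/(L+1)}$, so the number of objectives determines the exponent. With one objective, the optimal sample complexity and the optimal regret can be attained together. With two or more they cannot: on some polytopes, for most parameters, every algorithm either uses order $\epsilon^{-2}$ samples or incurs regret of order $\epsilon^{-2L/(L+1)}$. On any fixed convex set, however, the conflict disappears as $\epsilon\to0$ for almost every parameter. The proofs rest on an isolation theorem and a quadratic growth theorem for Pareto fronts, neither of which assumes smoothness or curvature.

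## 1 Introduction

Suppose a clinician can prescribe any mixture of several drugs, and each mixture is judged by its efficacy and its side effects. No mixture is best on every count, so a trial should return the Pareto front, which is the set of undominated mixtures. The trial should be short. It should also avoid giving its participants mixtures that are clearly dominated.

Kim, Iyengar and Zeevi (2023) formalized these two goals for linear bandits as the *sample complexity* and the *Pareto regret* of PFI, and sought one algorithm that is optimal for both. When many arms lie within $\epsilon$ of the front, their bounds have order $\epsilon^{-2}$ and $\epsilon^{-1}$, and $L$ enters only through logarithms. These worst-case rates show no tension between the two goals. They can also be very pessimistic, because they account for near-ties between distant arms, and on a convex arm set such ties are rare.

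We show that typical instances behave differently. Throughout, let
$$\alpha:=\frac{2L}{L+1}\in[1,2).$$
Our contributions are the following.

(i) We prove that, under a smooth prior, $\tilde O(\epsilon^{-\alpha})$ samples suffice on every convex arm set (Theorem 5.2). The key is an isolation theorem: arms that dominate an $\epsilon$-optimal arm typically lie within $O(\epsilon^{1/(L+1)})$ of it, simultaneously along the whole front (Theorem 4.2).

(ii) We determine all attainable pairs of exponents for samples and regret (Corollary 5.4). For $L\ge2$ there are exactly two minimal pairs, $(\alpha,\alpha)$ and $(2,1)$. Any polynomial reduction of the regret below $\epsilon^{-\alpha}$ forfeits the entire gain in speed.

(iii) We prove that on every fixed convex set the pair $(\alpha,1)$ is attained as $\epsilon\to0$ for almost every parameter, and that neither exponent can be lowered in general (Theorem 5.5).

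One algorithm gives all the upper bounds. On every instance, convex or not, it follows the optimal trade-off curve up to factors polynomial in the dimension and in $L$, logarithms, and an additive square-root term in the regret (Theorems 3.5 and 5.1).

**Table 1.** Dependence on $\epsilon$ when gaps can be smaller than $\epsilon$, ignoring logarithms.

| | Setting | Samples | Regret |
|---|---|---|---|
| Kim et al. (2023), as stated | finite set, every parameter | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| Kone et al. (2025a) | finite set, every parameter | $\epsilon^{-2}$ | not studied |
| This work, fast tuning | any convex set, smooth prior | $\epsilon^{-\alpha}$ | $\epsilon^{-\alpha}$ |
| This work, cautious tuning | any set, every parameter | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| This work, cautious tuning | fixed convex set, almost every parameter | $\epsilon^{-\alpha}$ | $\epsilon^{-1}$ |

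## 2 Related Work

Auer et al. (2016) introduced the success condition used here. For finitely many linear arms, Kone et al. (2025a) give gap-based sample bounds, and Kone et al. (2025b) attain the optimal sample complexity as the error probability vanishes. Maiti et al. (2026) study minimax $\epsilon$-identification with one objective. The tension between identification and regret is well studied for one objective and unstructured arms (Degenne et al., 2019; Zhong et al., 2023; Qin and Russo, 2024; Yang et al., 2024).

The idea of learning from low-regret arms is central to Kim et al. (2023). Their Theorem 4.2 states that $O(\log t)$ exploration rounds give error $\tilde O(t^{-1/2})$ on all arms, whichever arms are exploited. This cannot hold in general: with orthogonal contexts, a two-point test shows that an arm pulled $O(\log t)$ times has error of order at least $1/\sqrt{\log t}$. We use their formulation and none of their results. Ann and Oh (2026) show that greedy play explores when the objectives span the feature space and each has a good arm. Our lower bound on the ball adapts the familiar curvature argument of Rusmevichientong and Tsitsiklis (2010) and Banerjee et al. (2023).

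With one objective, fast rates for typical parameters are known. Bayesian simple regret decays as $1/t$ (Komiyama et al., 2024), and almost every linear function has quadratic growth on a convex set (see Bolte et al., 2011). Our prior follows the bounded-density model of Beier and Vöcking (2006), in which Röglin and Teng (2009) and Moitra and O'Donnell (2012) count the Pareto optima of binary programs.

The covering argument in the proof of Theorem 4.2 is due to Ewald, Larman and Rogers (1970). They used the regions of Macbeath (1952) to bound the set of directions of segments on a convex surface. Our additions there are the lifting that turns Pareto dominance into such a question, and the link to identification. Reweighting an optimal design by estimated gaps appears in Foster et al. (2021); see also Wagenmaker et al. (2021).

## 3 Problem Formulation: Samples and Regret in Pareto Front Identification

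The arm set $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. We take as a basis $d$ arms with the largest absolute determinant. By Cramer's rule, we then have without loss of generality
$$\{e_1,\dots,e_d\}\subseteq\mathcal X\subseteq[-1,1]^d .$$
In round $t$ the learner picks $x_t\in\mathcal X$ and observes $\Theta^\top x_t+\eta_t\in\mathbb R^L$, where $\Theta\in\mathbb R^{d\times L}$ is unknown. The noise $\eta_t$ is independent of $x_t$ and the past. Its coordinates are centered, $1$-sub-Gaussian and possibly correlated. All lower bounds take $\eta_t\sim N(0,I_L)$.

We evaluate costs at $\Theta\in\mathcal T:=[-1,1]^{d\times L}$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector in $\mathbb R^L$. Fix $\epsilon\in(0,1/4)$ and $\delta\in(0,1/8)$, and let $\Lambda:=\log(1/(4\delta))$.

**Definition 3.1 (Front and gap).** The Pareto front $\mathcal P(\Theta)$ consists of the arms $x$ for which no arm $x'$ has $\Theta^\top x'\ge\Theta^\top x$ and $\Theta^\top x'\ne\Theta^\top x$. The gap of $x$ is
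$$\Delta_\Theta(x):=\max_{x'\in\mathcal X}\min_{\ell\le L}\big(\Theta^\top(x'-x)\big)_\ell .$$

Pareto optimal arms have gap zero. So does every maximizer $x'$ above, since otherwise it could be improved in all objectives. For $\Theta\in\mathcal T$, gaps are at most $2d$.

Let $\mathcal W$ be the probability simplex in $\mathbb R^L$ and $h(\theta):=\max_{x\in\mathcal X}\theta^\top x$. For convex $\mathcal X$, the minimax theorem gives
$$\Delta_\Theta(x)=\min_{w\in\mathcal W}\{h(\Theta w)-x^\top\Theta w\}.\tag{1}$$
When $\mathcal X$ is the convex hull of finitely many arms, this is the effective Pareto gap of Park et al. (2025).

**Definition 3.2 (PFI algorithm).** A PFI algorithm stops at an almost surely finite time $\tau$ and outputs $\mathcal P\subseteq\mathcal X$. For every $\Theta\in\mathbb R^{d\times L}$, with probability at least $1-\delta$,
$$\mathcal P(\Theta)\subseteq\mathcal P\subseteq\{x:\Delta_\Theta(x)\le\epsilon\}.$$
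Its regret is $R:=\sum_{t\le\tau}\Delta_\Theta(x_t)$.

**Definition 3.3 (Smooth prior).** A prior on $\mathcal T$ is $\phi$-smooth if each row of $\Theta$, given the other rows, has a density bounded by $\phi^L$.

Necessarily $\phi\ge1/2$. Independent entries with densities at most $\phi$ are an example. The prior is used only to average costs, and our algorithm does not know it.

**Definition 3.4 (Trade-off curve).** A set $\mathcal C$ of parameters is *compatible* if $\Delta_{\Theta''}(x)\le\epsilon$ whenever $\Theta',\Theta''\in\mathcal C$ and $x\in\mathcal P(\Theta')$. For $T,B\in(0,\infty]$, let
$$\mathcal N_\Theta(T,B):=\Big\{\Theta':\ \|(\Theta'-\Theta)^\top x\|_\infty^2\le\frac1T+\frac{\Delta_\Theta(x)}B\ \text{ for all }x\in\mathcal X\Big\},$$
$$T^\star(\Theta,B):=\inf\{T\ge1:\ \mathcal N_\Theta(T,B)\text{ is compatible}\}.$$

A set is compatible exactly when a single output is correct for all its members. Parameters in $\mathcal N_\Theta(T,B)$ are hard to distinguish from $\Theta$ using $T$ samples and regret $B$.

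**Theorem 3.5 (A lower bound on every instance).** If $\mathcal N_\Theta(T,B)$ is not compatible, then every PFI algorithm with $\mathbb E_\Theta\tau<\infty$ satisfies
$$\frac{\mathbb E_\Theta\tau}{T}+\frac{\mathbb E_\Theta R}{B}\ge\frac\Lambda L .$$
If $T=\infty$, the bound holds without the first term for every PFI algorithm.

## 4 The Pareto Front of a Typical Instance

**Overview.** To bound $T^\star$, we answer two questions. Section 4.1 shows how accurately $\Theta$ must be known. Section 4.2 shows which directions can be learned from low-regret arms. In this section $\mathcal X$ is convex.

### 4.1 Isolation of Near-Optimal Arms

For a reward target $y\in\mathbb R^L$, let
$$\mathcal U(y):=\{x\in\mathcal X:\Theta^\top x\ge y\},\qquad m(y):=\max_{x\in\mathcal X}\min_\ell(\Theta^\top x-y)_\ell .$$
Thus $\mathcal U(y)$ contains the arms that meet the target, and $m(y)$ is the largest margin by which it can be exceeded. Define
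$$\mathcal Z_\epsilon:=\{x-x':\ x,x'\in\mathcal U(y)\text{ for some }y\text{ with }m(y)\le\epsilon\},\qquad D_\epsilon(\Theta):=\sup_{z\in\mathcal Z_\epsilon}\|z\|_1 .$$
It suffices to estimate the rewards of these differences.

**Lemma 4.1 (A condition for compatibility).** If $\|(\Theta'-\Theta)^\top z\|_\infty\le\epsilon/2$ for all $\Theta'\in\mathcal C$ and $z\in\mathcal Z_\epsilon$, then $\mathcal C$ is compatible.

**Theorem 4.2 (Isolation).** For every convex arm set and every $\phi$-smooth prior,
$$\mathbb E\big[D_\epsilon(\Theta)^{L+1}\big]\le(144\,d^2\phi)^{L+1}\,\epsilon .$$

The supremum in $D_\epsilon$ runs over the whole front, and the bound does not involve the number of extreme points of $\mathcal X$. By Lemma 4.1, entrywise accuracy $\epsilon/(2D_\epsilon)$ suffices for PFI. This accuracy is typically of order $\epsilon^{L/(L+1)}$ or coarser, which gives the exponent $\alpha$.

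### 4.2 What Low-Regret Arms Reveal

**Theorem 4.3 (Quadratic growth).** Fix a convex arm set. For Lebesgue-almost every $\Theta$, there are a subspace $W$ spanned by arms of gap zero and a constant $C$ such that
$$\operatorname{dist}(x,W)^2\le C\,\Delta_\Theta(x)\qquad\text{for all }x\in\mathcal X .$$

A typical instance therefore has two kinds of directions. Those in $W$ can be measured by arms with no regret. For those orthogonal to $W$, each unit of information costs at least a constant amount of regret. However, vectors in $\mathcal Z_\epsilon$ have components of size only $O(\sqrt\epsilon)$ in these costly directions.

## 5 Algorithm for Pareto Front Identification Under a Regret Budget

### 5.1 Gap-Weighted Design

Algorithm 1 takes a regret budget $B\in[1,\infty]$. It estimates arms that may be optimal with high accuracy, and other arms with the accuracy that the budget allows. Let $\bar k:=\lceil\log_2(2/\epsilon)\rceil$, $\delta_0:=\delta\epsilon^2/(d(\bar k+1))$ and
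$$\kappa:=32d\Big(d\log5+\log\frac L{\delta_0}\Big)=O\Big(d^2+d\log\frac L{\epsilon\delta}\Big).$$

**Algorithm 1 (Gap-weighted design).** Set $g_0\equiv0$ and $\mathcal C_{-1}=\mathbb R^{d\times L}$. For $k=0,1,\dots$:

1. Let $B_k=\max\{B,2^k\}$ and $\rho_k(x)=\sqrt{4^{-k}+g_k(x)/B_k}$.
2. Let $\pi$ be a G-optimal design for $\{x/\rho_k(x):x\in\mathcal X\}$, supported on at most $d^2$ arms (Lemma B.2).
3. Pull each arm $x$ in its support $\lceil\kappa\pi(x)/\rho_k(x)^2\rceil$ times. Let $\widehat\Theta_k$ be the least-squares estimate from these pulls.
4. Let $\mathcal C_k=\{\Theta'\in\mathcal C_{k-1}:\|(\Theta'-\widehat\Theta_k)^\top x\|_\infty\le\rho_k(x)/2\text{ for all }x\in\mathcal X\}$.
5. If $\mathcal C_k$ is compatible, stop and output $\bigcup_{\Theta'\in\mathcal C_k}\mathcal P(\Theta')$. Otherwise set $g_{k+1}(x)=\min_{\Theta'\in\mathcal C_k}\Delta_{\Theta'}(x)$.

The empty set is compatible, so the minimum in step 5 is over a nonempty compact set. Hence $g_{k+1}$ is continuous and the design in step 2 exists. We call $B=\infty$ the *fast* tuning and $B=\epsilon^{-1}\log(1/\epsilon)$ the *cautious* tuning.

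### 5.2 Sample Complexity and Regret Analysis

**Theorem 5.1 (An upper bound on every instance).** On every arm set, Algorithm 1 is a PFI algorithm. For $\Theta\in\mathcal T$, let $\bar T=\min\{T^\star(\Theta,B),\epsilon^{-2}\}$. Then, with an absolute constant $C$,
$$\mathbb E_\Theta\tau\le C\kappa\bar T,\qquad \mathbb E_\Theta R\le C\kappa\Big((B+d)\log\frac1\epsilon+\sqrt{\bar T}\Big).$$

Suppose some PFI algorithm has $\mathbb E_\Theta\tau\le T_0\Lambda$ and $\mathbb E_\Theta R\le R_0\Lambda$ under Gaussian noise, where $T_0,R_0\ge1$. Theorem 3.5 gives $T^\star(\Theta,3LR_0)\le3LT_0$. With $B=3LR_0$, Algorithm 1 therefore attains $(T_0,\,R_0+\sqrt{T_0})\Lambda$, up to logarithms and factors polynomial in $d$ and $L$.

**Theorem 5.2 (Upper bounds for typical instances).** There is an absolute constant $C$ such that the following hold.

(a) For every convex arm set and every $\phi$-smooth prior, the fast tuning satisfies
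$$\mathbb E\tau\le C\kappa d^4\phi^2\epsilon^{-\alpha},\qquad\mathbb ER\le2d\,\mathbb E\tau .$$

(b) For every arm set and every $\Theta\in\mathcal T$, the cautious tuning satisfies
$$\mathbb E_\Theta\tau\le C\kappa\epsilon^{-2},\qquad\mathbb E_\Theta R\le C\kappa d\,\epsilon^{-1}\log^2(1/\epsilon).$$

The matching lower bounds hold for most parameters, so they are not caused by rare events under the prior.

**Theorem 5.3 (Lower bounds for typical instances).** Let $d>L$. Fix $p\in(0,1)$ and a prior with a density on $\mathcal T$. There are $c,\epsilon_0>0$ such that the following hold for all $\epsilon<\epsilon_0$ and all $\delta$.

(a) If $L\ge2$, there are a polytope $\mathcal X$ with at most $\epsilon^{-L/(L+1)}/c$ vertices and a set of parameters of prior probability at least $1-p$ on which every PFI algorithm satisfies
$$\mathbb E_\Theta\tau\ge c\,\epsilon^{-\alpha}\Lambda\qquad\text{and}\qquad\epsilon^2\,\mathbb E_\Theta\tau+\epsilon^\alpha\,\mathbb E_\Theta R\ge c\Lambda .$$
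This holds even if the algorithm only has to classify the vertices.

(b) On the Euclidean unit ball, for a set of parameters of prior probability at least $1-p$, every PFI algorithm satisfies $2d\,\mathbb E_\Theta\tau\ge\mathbb E_\Theta R\ge c\Lambda/\epsilon$.

Fix $d>L$, $\phi\ge1/2$ and $\delta$. Call $(a,b)$ *attainable* if PFI algorithms can achieve $\mathbb E\tau\le\epsilon^{-a-o(1)}$ and $\mathbb ER\le\epsilon^{-b-o(1)}$ as $\epsilon\to0$, uniformly over convex arm sets and $\phi$-smooth priors. Theorem 5.2 and Theorem 5.3, applied to the uniform prior, give our main result.

**Corollary 5.4 (The trade-off).** The pair $(a,b)$ is attainable if and only if
$$(a\ge\alpha\text{ and }b\ge\alpha)\qquad\text{or}\qquad(a\ge2\text{ and }b\ge1).$$

For $L=1$ the region has the single corner $(1,1)$. For $L=2$ its corners are $(4/3,4/3)$ and $(2,1)$.

The polytope in Theorem 5.3(a) depends on $\epsilon$. The next theorem shows that this dependence is necessary for the conflict, but not for the exponent $\alpha$.

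**Theorem 5.5 (A fixed arm set).** Below, $C$ and the threshold for "small $\epsilon$" may depend on $\mathcal X$ and $\Theta$, but not on $\delta$.

(a) On every convex arm set, for almost every $\Theta\in\mathcal T$ and all small $\epsilon$, the cautious tuning satisfies
$$\mathbb E_\Theta\tau\le C\kappa\,\epsilon^{-\alpha}\log^2(1/\epsilon),\qquad\mathbb E_\Theta R\le C\kappa\,\epsilon^{-1}\log^2(1/\epsilon).$$

(b) Let $d>L$. There is a convex arm set on which, for almost every $\Theta\in\mathcal T$ and all small $\epsilon$, every PFI algorithm has
$$\mathbb E_\Theta\tau\ge\frac{\epsilon^{-\alpha}\Lambda}{C\log^8(1/\epsilon)} .$$
On the unit ball, with the same quantifiers, $\mathbb E_\Theta R\ge\Lambda/(C\epsilon)$.

**Remark 5.6 (Convexity is needed).** Let $L=2$ and $\mathcal X=[e_1,e_2]\cup[e_3,e_4]$. For an open set of $\Theta$, the images of the two segments have negative slopes and cross. The arm of the first segment at the crossing is Pareto optimal. Adding $2\epsilon$ to all entries of rows 3 and 4 gives it a gap of at least $2\epsilon$. Hence $T^\star(\Theta,\infty)\ge\epsilon^{-2}/4$ on that open set.

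## Appendix A. Missing Proofs

### A.1 Proof of Theorem 3.5

There are $\Theta',\Theta''\in\mathcal N_\Theta(T,B)$ and $x\in\mathcal P(\Theta')$ with $\Delta_{\Theta''}(x)>\epsilon$. Correctness gives $\mathbb P_{\Theta'}(x\notin\mathcal P)\le\delta$ and $\mathbb P_{\Theta''}(x\in\mathcal P)\le\delta$. One of these two events has probability at least $1/2$ under $\Theta$. Apply Lemma B.1 to that event and the corresponding parameter. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$,
$$\frac L2\,\mathbb E_\Theta\sum_{t\le\tau}\Big(\frac1T+\frac{\Delta_\Theta(x_t)}B\Big)\ge\frac12\log\frac1\delta-\log2=\frac\Lambda2 .$$
The argument uses only the algorithm's decision about the single arm $x$. ∎

### A.2 Proof of Lemma 4.1

Fix $\Theta',\Theta''\in\mathcal C$ and define the seminorm
$$|z|:=\max\{\|(\Theta'-\Theta)^\top z\|_\infty,\ \|(\Theta''-\Theta)^\top z\|_\infty\}.$$

**Step 1. Extending the assumption to all targets.** We claim that
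$$|x-x'|\le\tfrac12\max\{\epsilon,m(y)\}\qquad\text{for all }y\text{ and all }x,x'\in\mathcal U(y).\tag{2}$$
For $m(y)\le\epsilon$ this is the assumption. Otherwise let $x^*$ attain $m(y)$, and set $\lambda=\epsilon/m(y)$ and $y'=y+(1-\lambda)m(y)\mathbf 1$. Then $m(y')=\epsilon$. Both $\lambda x+(1-\lambda)x^*$ and $\lambda x'+(1-\lambda)x^*$ belong to $\mathcal U(y')$. Thus $\lambda(x-x')\in\mathcal Z_\epsilon$, which gives (2).

**Step 2. The gap under $\Theta$.** Let $x\in\mathcal P(\Theta')$, and let $x'$ attain $\Delta:=\Delta_\Theta(x)$. Some coordinate of $\Theta'^\top(x'-x)$ is nonpositive, so $\Delta\le|x'-x|$. By (2) with $y=\Theta^\top x$, we get $\Delta\le\max\{\epsilon,\Delta\}/2$. Hence $\Delta\le\epsilon/2$.

**Step 3. The gap under $\Theta''$.** Let $x''$ attain $\Delta_{\Theta''}(x)$, and let $q=|x''-x|$. Since $\Theta''^\top(x''-x)\ge0$, both $x$ and $x''$ lie in $\mathcal U(y)$ for $y=\Theta^\top x-q\mathbf 1$. Here $m(y)=\Delta+q$. By (2), $q\le\max\{\epsilon,\Delta+q\}/2$, so $q\le\epsilon/2$. Therefore $\Delta_{\Theta''}(x)\le\Delta+q\le\epsilon$. ∎

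### A.3 Proof of Theorem 4.2

Let $D_i=\sup_{z\in\mathcal Z_\epsilon}|z_i|$, so that $D_\epsilon\le\sum_iD_i$. By Minkowski's inequality, it suffices to show $\mathbb ED_i^{L+1}\le(144d\phi)^{L+1}\epsilon$.

In the definition of $\mathcal Z_\epsilon$, we may raise $y$ to the coordinatewise minimum of $\Theta^\top x$ and $\Theta^\top x'$. We therefore assume $y\in[-d,d]^L$. By compactness, $D_i$ and $D_\epsilon$ are upper semicontinuous in $\Theta$, and hence measurable.

**Step 1. Lifting to dimension $L+1$.** Condition on all rows of $\Theta$ except row $i$, which we denote by $a\in[-1,1]^L$. The linear map $\psi(x)=\Theta^\top x-x_ia$ does not depend on $a$, and $\|\psi(x)\|_\infty\le d-1$. Define
$$\mathcal K:=\{(x_i,v):\ x\in\mathcal X,\ -(d+1)\mathbf 1\le v\le\psi(x)\}\subset\mathbb R^{L+1}.$$
This set is compact and convex, and does not depend on $a$. If $x_i$ is constant on $\mathcal X$, then $D_i=0$. Otherwise $\mathcal K$ has nonempty interior, which we now assume.

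For $q\in\mathcal K$, let
$$f(q):=\max\{t\ge0:q+t(0,\mathbf 1)\in\mathcal K\},\qquad M(q):=\{z:q\pm z\in\mathcal K\}.$$
The function $f$ is nonnegative, concave and upper semicontinuous. The set $M(q)$ is convex and symmetric.

Suppose $x,x'\in\mathcal U(y)$ and $m(y)\le\epsilon$. Then $(x_i,y-x_ia)$ and $(x_i',y-x'_ia)$ belong to $\mathcal K$. Let $q$ be their midpoint. If $q+t(0,\mathbf 1)\in\mathcal K$, then some arm $x''$ has $\Theta^\top x''\ge y+t\mathbf 1$, so $t\le\epsilon$. Hence
$$f(q)\le\epsilon\qquad\text{and}\qquad(x_i-x_i')(1,-a)\in2M(q).\tag{3}$$

**Step 2. The covering argument of Ewald, Larman and Rogers.** If $p=q+z_0/2$ with $z_0\in M(q)$, then
$$\tfrac12M(q)\subseteq M(p)\subseteq\tfrac32M(q).\tag{4}$$
The two inclusions follow from the identities
$$p\pm\tfrac12z=\tfrac12(q+z_0)+\tfrac12(q\pm z),\qquad q\pm\tfrac23z=\tfrac23(p\pm z)+\tfrac13(q-z_0).$$

Choose a maximal family of interior points $q_j$ with $f(q_j)<2\epsilon$ whose regions $q_j+\frac12M(q_j)$ are pairwise disjoint. The regions have nonempty interiors, so the family is countable.

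Let $f(q)\le\epsilon$. Moving $q$ slightly toward an interior point gives an interior point $q'$ with $f(q')<2\epsilon$ and $M(q)\subseteq2M(q')$. By maximality, the region of $q'$ meets the region of some $q_j$. Applying (4) twice at a common point gives $M(q')\subseteq3M(q_j)$. Thus
$$2M(q)\subseteq Z:=\bigcup_j12M(q_j).\tag{5}$$

By concavity and nonnegativity, $f\le2f(q_j)\le4\epsilon$ on the $j$-th region. Every line parallel to $(0,\mathbf 1)$ meets $\{f\le4\epsilon\}$ in length at most $4\epsilon\sqrt L$. The box $[-1,1]\times[-d-1,d-1]^L$ contains $\mathcal K$, and its orthogonal projection along $(0,\mathbf 1)$ has volume $2\sqrt L(2d)^{L-1}$. The disjoint regions therefore have total volume at most $8L(2d)^{L-1}\epsilon$. Consequently,
$$\operatorname{vol}(Z)\le24^{L+1}\cdot8L(2d)^{L-1}\epsilon .$$

**Step 3. Integrating over the row.** By (3) and (5), $Z$ contains $t(1,-a)$ whenever $a\in[-1,1]^L$ and $0<t<D_i(a)$. The map $(t,a)\mapsto t(1,-a)$ is injective for $t>0$ and has absolute Jacobian $t^L$. Therefore
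$$\int D_i(a)^{L+1}\,da\le(L+1)\operatorname{vol}(Z).$$
The conditional density of $a$ is at most $\phi^L\le2\phi^{L+1}$. It follows that
$$\mathbb ED_i^{L+1}\le4L(L+1)(48d\phi)^{L+1}\epsilon\le(144d\phi)^{L+1}\epsilon,$$
because $4L(L+1)\le3^{L+1}$. ∎

### A.4 Proof of Theorem 4.3

Let $x(\theta)$ be a Borel choice of a maximizer of $\theta^\top x$ over $\mathcal X$. Define
$$W(\Theta):=\operatorname{span}\{x(\Theta w):w\in\mathcal W\cap\mathbb Q^L\},$$
and let $\Pi(\Theta)$ be the orthogonal projector onto $W(\Theta)^\perp$. By (1), the spanning arms have gap zero. The idea is to move $\Theta$ along a curve on which all the values $h(\Theta w)$ are stationary most of the time.

**Step 1. Reduction to a Lipschitz projector.** By Lemma B.4 and Fubini's theorem, for almost every $\Theta$ all the points $\Theta w$ with rational $w$ satisfy the conclusion of that lemma. These parameters are covered by countably many Borel sets $\mathcal S$, each specified by rational weights $w_1,\dots,w_k$ and an integer $n$. On $\mathcal S$ we require that:

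- the vectors $x(\Theta w_j)$ form a basis of $W(\Theta)$;
- their matrix $X$ has smallest singular value at least $1/n$;
- the constant of Lemma B.4 at each $\Theta w_j$ is at most $n$.

The matrix $X$ is then Lipschitz in $\Theta$ on $\mathcal S$, and so is $\Pi=I-X(X^\top X)^{-1}X^\top$.

Fix $\mathcal S$ and $i\le d$, and let $u(\Theta)=\Pi(\Theta)e_i$ on $\mathcal S$. It suffices to prove $(u(\Theta)^\top x)^2\le C\Delta_\Theta(x)$ for almost every $\Theta\in\mathcal S$ and all $x$. Summing over $i$ then gives the theorem.

**Step 2. A flow that mostly stays in $\mathcal S$.** Extend $u$ coordinatewise to a bounded Lipschitz map on $\mathbb R^{d\times L}$. Let $\Theta_t$ solve
$$\dot\Theta_t=u(\Theta_t)\mathbf 1^\top,\qquad\Theta_0=\Theta .$$
Each map $\Theta\mapsto\Theta_t$ is a bi-Lipschitz bijection.

Let $\mathcal S_0$ be the Borel set of $\Theta\in\mathcal S$ for which $0$ is not a density point of $\{t:\Theta_t\in\mathcal S\}$. By the Lebesgue density theorem on the line, each trajectory is in $\mathcal S_0$ only on a null set of times. By Fubini's theorem, $\{\Theta:\Theta_t\in\mathcal S_0\}$ is null for some $t$. Hence its Lipschitz image $\mathcal S_0$ is null.

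Fix $\Theta\in\mathcal S\setminus\mathcal S_0$ and write $u=u(\Theta)$. There is $a_0\in(0,1)$ such that, for all $a\le a_0$, the set of $t\in[-a,a]$ with $\Theta_t\notin\mathcal S$ has measure at most $a/8$. Also, uniformly in $w\in\mathcal W$,
$$u(\Theta_t)=u+O(|t|),\qquad\Theta_tw=\Theta w+tu+O(t^2).\tag{6}$$

**Step 3. A recursion over scales.** For $a>0$, define
$$G(a):=\max_{x\in\mathcal X}\{a|u^\top x|-\Delta_\Theta(x)\}=\max_{w\in\mathcal W,\ \pm}\{h(\Theta w\pm au)-h(\Theta w)\}.$$
The equality follows from (1), and $0\le G(a)\le a\sqrt d$.

Fix a rational $w$, and let $F(t)=h(\Theta_tw)$ and $z_t=x(\Theta_tw)$. The function $F$ is Lipschitz. Moreover $F(t')\ge z_t^\top\Theta_{t'}w$, with equality at $t'=t$. Thus $F'(t)=u(\Theta_t)^\top z_t$ wherever the derivative exists. It vanishes when $\Theta_t\in\mathcal S$, because $z_t\in W(\Theta_t)$.

Now let $|t|\le a\le a_0$. By (1), the optimality of $z_t$, (6) and $u^\top z_0=0$,
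$$\Delta_\Theta(z_t)\le(z_0-z_t)^\top\Theta w\le(z_t-z_0)^\top(\Theta_tw-\Theta w)\le a|u^\top z_t|+Ca^2 .$$
The definition of $G$ gives $2a|u^\top z_t|\le G(2a)+\Delta_\Theta(z_t)$. Combining the two bounds yields $a|u^\top z_t|\le G(2a)+Ca^2$. By (6),
$$|F'(t)|\le G(2a)/a+Ca .$$
Integrating over the times with $\Theta_t\notin\mathcal S$ gives $|F(\pm a)-F(0)|\le G(2a)/8+Ca^2$. The constants do not depend on $w$. Using (6) again and the density of rational weights, we obtain
$$\frac{G(a)}{a^2}\le\frac12\cdot\frac{G(2a)}{(2a)^2}+C\qquad\text{for }a\le a_0 .$$

**Step 4. Conclusion.** The ratio $G(a)/a^2$ is bounded on $[a_0,\infty)$. By induction over dyadic intervals, it is bounded on $(0,\infty)$ by some $C'$. Hence $a|u^\top x|-C'a^2\le\Delta_\Theta(x)$ for all $a>0$. Optimizing over $a$ gives $(u^\top x)^2\le4C'\Delta_\Theta(x)$. ∎

### A.5 Proof of Theorem 5.1

**Step 1. Termination.** Phase $k$ uses at most $\kappa4^k+d^2\le2\kappa4^k$ samples. Let $\Theta',\Theta''\in\mathcal C_k$ and $x\in\mathcal P(\Theta')$, and let $x''$ attain $\Delta_{\Theta''}(x)$. Both arms have $g_k=0$, because each has gap zero for a member of $\mathcal C_{k-1}$. The rewards of each arm under $\Theta'$ and $\Theta''$ therefore differ by at most $2^{-k}$. Thus $\Delta_{\Theta''}(x)\le2\cdot2^{-k}$. The algorithm always stops by phase $\bar k$, and $\tau\le C\kappa\epsilon^{-2}$.

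**Step 2. Correctness.** The Gram matrix $V$ of phase $k$ dominates $\kappa\sum_x\pi(x)xx^\top/\rho_k(x)^2$. Lemma B.2 gives $\|x\|_{V^{-1}}^2\le d\rho_k(x)^2/\kappa$ for every arm. Apply Lemma B.3 to each objective with failure probability $\delta_0/L$, conditionally on the earlier phases. By Cauchy–Schwarz, with probability at least $1-\delta_0$,
$$\|(\widehat\Theta_k-\Theta)^\top x\|_\infty\le\rho_k(x)/2\qquad\text{for all }x\in\mathcal X .$$
Hence $\Theta\in\mathcal C_k$ in every phase, except with probability at most $\delta\epsilon^2/d$. This proves correctness. By Step 1, the exceptional event contributes at most $C\kappa$ to each expectation. From now on, assume that it does not occur.

**Step 3. Sample complexity.** Since $g_k\le\Delta_\Theta$, we have
$$\mathcal C_k\subseteq\mathcal N_\Theta(4^k,B_k)\subseteq\mathcal N_\Theta(4^k,B).\tag{7}$$
The algorithm therefore stops once $4^k>T^\star(\Theta,B)$. Its last phase satisfies $4^k\le C\bar T$, which gives $\tau\le C\kappa\bar T$.

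**Step 4. Regret.** By (7) and $B_k\ge2^k$, every $\Theta'\in\mathcal C_k$ satisfies
$$\|(\Theta'-\Theta)^\top x\|_\infty\le2^{-k}+\sqrt{2^{-k}\Delta_\Theta(x)}\le\tfrac32\,2^{-k}+\tfrac12\Delta_\Theta(x).$$
For an arm attaining $\Delta_\Theta(x)$, which has gap zero, the corresponding error is at most $2^{-k}$. Thus $g_{k+1}(x)\ge\frac12\Delta_\Theta(x)-\frac52\,2^{-k}$.

For $k\ge1$, this gives $\Delta_\Theta\le2g_k+10\cdot2^{-k}$, and hence $\Delta_\Theta/\rho_k^2\le12B_k$. Phase $k\ge1$ has regret at most $12\kappa B_k+2d^3$, where the second term comes from rounding. Phase $0$ has regret at most $4d\kappa$. Summing over phases, with $B_k\le B+2^k$ and $d^2\le\kappa$, proves the bound. ∎

### A.6 Proof of Theorem 5.2

If $\Theta'\in\mathcal N_\Theta(T,\infty)$, every entry of $\Theta'-\Theta$ is at most $T^{-1/2}$ in absolute value, because $e_i\in\mathcal X$. Lemma 4.1 gives
$$T^\star(\Theta,\infty)\le1+4D_\epsilon(\Theta)^2/\epsilon^2 .$$
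By Jensen's inequality and Theorem 4.2, $\mathbb ED_\epsilon^2\le(144d^2\phi)^2\epsilon^{2/(L+1)}$. Part (a) now follows from Theorem 5.1 and $R\le2d\tau$. Part (b) follows from Theorem 5.1 and $\bar T\le\epsilon^{-2}$. ∎

### A.7 Proof of Theorem 5.3

We build a polytope that is close to the ball and has many small facets. For a typical parameter, one of them almost lies on the front. Deciding which way it tilts requires information in a direction that low-regret arms barely measure.

Let $L\ge2$, $d=L+1$, $s\in(0,1/2]$ and $\gamma\in(0,1]$. Choose:

- an $s$-net $\mathcal G$ of the unit sphere, of size $O(s^{-L})$;
- $N=\lceil\gamma s^{-L}\rceil$ independent uniform unit vectors $n_1,\dots,n_N$;
- for each $j$, a $1/2$-net $\mathcal G_j$ of the unit sphere of $n_j^\perp$, of size at most $5^L$.

Let $P(s,\gamma)$ be the convex hull of the points
$$e_1,\dots,e_d,\qquad(1-s^2)g\quad(g\in\mathcal G),\qquad\sqrt{1-s^2}\,n_j+sv\quad(j\le N,\ v\in\mathcal G_j).$$
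The convex hull of an $s$-net of the sphere contains the ball of radius $1-s^2/2$. Hence $P(s,\gamma)$ contains the ball of radius $1-2s^2$. It also lies in the unit ball and has $O(s^{-L})$ vertices.

**Lemma A.1 (A nearly optimal facet).** Let $\Theta\in\mathcal T$ have smallest singular value at least $\mu>0$, and let $u$ be a unit vector with $\Theta^\top u=0$. Set $r=s^L/\gamma^2$. There are $c,C>0$, depending only on $L$ and $\mu$, such that the following hold for $\mathcal X=P(s,\gamma)$ whenever $s,r\le c$.

(i) Every $x\in\mathcal X$ satisfies $(u^\top x)^2\le4s^2+C\Delta_\Theta(x)$.

(ii) With probability at least $1-C\gamma$, there are $\Theta'=\Theta+\xi u\mathbf 1^\top$ with $|\xi|\le r$, a strictly positive $w\in\mathcal W$, a unit vector $z$ and a vertex $x$ with the following properties. We have $\Theta'^\top z=0$ and $u^\top z\ge1/2$, and both $x$ and $x+sz$ maximize $\langle\Theta'w,\cdot\rangle$ over $\mathcal X$.

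*Proof.* For (i), note that $\Theta w\perp u$ and $\|x\|_2\le1$. Hence
$$h(\Theta w)-x^\top\Theta w\ge\|\Theta w\|_2\Big(1-2s^2-\sqrt{1-(u^\top x)^2}\Big)\ge\|\Theta w\|_2\Big(\frac{(u^\top x)^2}2-2s^2\Big).$$
Now use (1) and $\|\Theta w\|_2\ge\mu/\sqrt L$.

For (ii), let $\mathcal H_0$ be the radial projection onto the unit sphere of
$$\{\Theta w+\xi u:\ w\in\mathcal W\text{ strictly positive},\ |\xi|\le r\}.$$
The matrix $[\Theta,u]$ has singular values between $\min\{\mu,1\}$ and $L+1$, so this parametrization of $\mathcal H_0$ is bi-Lipschitz. Thus $\mathcal H_0$ has measure of order $r$, and its intersection with any ball of radius $4s$ has measure $O(rs^{L-1})$. Remove the points within distance $4s$ of $e_1,\dots,e_d$. Since $L\ge2$, for small $s$ and $r$ the remaining set $\mathcal H$ has uniform probability between $c'r$ and $1/2$.

The probability that no $n_j$ lies in $\mathcal H$ is at most $e^{-c'/\gamma}\le C\gamma$. Otherwise, condition on the first index $j$ with $n_j\in\mathcal H$ and on the value of $n_j$. Each other normal has density at most $2$ relative to the uniform law. The probability that any of them is within $4s$ of $n_j$ is at most $C(N-1)s^L\le C\gamma$.

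Suppose none is. Every point $\sqrt{1-s^2}\,n_k+sv$ is within $\sqrt2s$ of $n_k$. So the points with $k\neq j$, and the $e_i$, are unit vectors at distance more than $2s$ from $n_j$. Their inner products with $n_j$ are below $1-2s^2$. The points $(1-s^2)g$ have inner products at most $1-s^2$. The face of $\mathcal X$ in direction $n_j$ is therefore
$$\sqrt{1-s^2}\,n_j+s\operatorname{conv}\mathcal G_j .$$

Take $(w,\xi)$ corresponding to $n_j$, so that $\Theta'w$ is a positive multiple of $n_j$. Let $z$ be a unit vector with $\Theta'^\top z=0$ and $u^\top z\ge0$. Then $z\perp n_j$. Moreover $\|\Theta^\top z\|_2\le r\sqrt L$, which forces $u^\top z\ge1/2$ for small $r$.

Choose $v\in\mathcal G_j$ with $\|v+z\|_2\le1/2$. Since $\operatorname{conv}\mathcal G_j$ contains the ball of radius $7/8$ in $n_j^\perp$, it contains $v+z$. The point $x=\sqrt{1-s^2}\,n_j+sv$ is a unit vector, hence a vertex, and both $x$ and $x+sz$ lie in the face. ∎

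*Proof of Theorem 5.3.*

**Step 1. Choosing the polytope.** First let $d=L+1$ and $L\ge2$. Choose $\mu$ so that the singular value condition holds with prior probability at least $1-p/2$. Then choose $\gamma$ so that the failure probability in Lemma A.1(ii) is at most $p/2$. Define $s$ by $s^{L+1}=4\gamma^2\epsilon$, so that
$$rs=4\epsilon,\qquad r^2\asymp\epsilon^\alpha .$$
For small $\epsilon$, Fubini's theorem gives a realization of the polytope for which (i) and (ii) hold on a set of parameters of prior probability at least $1-p$. Fix a parameter $\Theta$ in this set.

**Step 2. An incompatible pair.** The vertex $x$ maximizes a strictly positive combination of the objectives of $\Theta'$, so $x\in\mathcal P(\Theta')$. For $\Theta''=\Theta'+ru\mathbf 1^\top$,
$$\Theta''^\top(sz)=rs\,(u^\top z)\mathbf 1\ge\tfrac12rs\,\mathbf 1 .\tag{8}$$
Thus $\Delta_{\Theta''}(x)\ge2\epsilon$, and $\{\Theta',\Theta''\}$ is not compatible.

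**Step 3. The cost of excluding the pair.** For either member $\tilde\Theta$ of the pair and any arm $x'$, Lemma A.1(i) gives
$$\|(\tilde\Theta-\Theta)^\top x'\|_\infty^2\le4r^2(u^\top x')^2\le\min\{C\epsilon^\alpha,\ C\epsilon^2+C\epsilon^\alpha\Delta_\Theta(x')\}.$$
Hence neither $\mathcal N_\Theta(\epsilon^{-\alpha}/C,\infty)$ nor $\mathcal N_\Theta(\epsilon^{-2}/C,\epsilon^{-\alpha}/C)$ is compatible. Theorem 3.5 gives both inequalities in (a), which are trivial if $\mathbb E_\Theta\tau=\infty$. The arm used in its proof is the vertex $x$.

**Step 4. Larger dimensions.** For $d>L+1$, take the product of the polytope with $\operatorname{conv}\{0,e_{L+2},\dots,e_d\}$. Apply the construction to the first $L+1$ rows of $\Theta$, and pad $u$ and $z$ with zeros. By (1), the gap of an arm of the product is at least the gap of its first component, so (i) persists. Faces of a product are products of faces, so (ii) persists too.

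**Step 5. The ball.** Let $d>L\ge1$, and let $\Theta\in\mathcal T$ have smallest singular value at least $\mu$. Choose a unit vector $u$ with $\Theta^\top u=0$. The calculation for Lemma A.1(i), with $s=0$, gives $(u^\top x)^2\le C\Delta_\Theta(x)$ on the ball.

Let $\Theta'=\Theta+A\sqrt\epsilon\,u\mathbf 1^\top$ and $w=\mathbf 1/L$. The arm $x=\Theta'w/\|\Theta'w\|_2$ belongs to $\mathcal P(\Theta')$. It has $u^\top x\ge A\sqrt{\epsilon/(d+1)}$ when $A\sqrt\epsilon\le1$. For a large constant $A$ and small $\epsilon$, we get $\Delta_\Theta(x)>\epsilon$.

The incompatible pair $\{\Theta,\Theta'\}$ lies in $\mathcal N_\Theta(\infty,1/(CA^2\epsilon))$. Theorem 3.5 gives $\mathbb E_\Theta R\ge c\Lambda/\epsilon$. Choosing $\mu$ small enough proves (b). ∎

### A.8 Proof of Theorem 5.5

**Step 1. The upper bound.** The regret bound is Theorem 5.2(b). Under the uniform prior, Theorem 4.2 and Markov's inequality give
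$$\mathbb P\big(D_{2^{-j}}>j\,2^{-j/(L+1)}\big)\le Cj^{-2}.$$
Since $D_\epsilon$ is nondecreasing in $\epsilon$, the Borel–Cantelli lemma gives $D_\epsilon\le C\epsilon^{1/(L+1)}\log(1/\epsilon)$ for almost every $\Theta$ and all small $\epsilon$. Fix such a $\Theta$ at which Theorem 4.3 also holds.

Let $B=\epsilon^{-1}\log(1/\epsilon)$, $T\ge B$ and $\Theta+E\in\mathcal N_\Theta(T,B)$. The subspace $W$ has a basis of arms with gap zero, so $\|E^\top z\|_\infty\le C\|z\|_2/\sqrt T$ for $z\in W$. Using the arms $e_i$ gives $\|E^\top z\|_\infty\le C\|z\|_2/\sqrt B$ for all $z$.

Each $z\in\mathcal Z_\epsilon$ is a difference of two arms with gap at most $\epsilon$. Theorem 4.3 gives $\operatorname{dist}(z,W)\le C\sqrt\epsilon$. Decomposing $z$ along $W$ and $W^\perp$,
$$\|E^\top z\|_\infty\le\frac{CD_\epsilon}{\sqrt T}+\frac{C\epsilon}{\sqrt{\log(1/\epsilon)}} .$$
For small $\epsilon$, this is at most $\epsilon/2$ when $T=C'\epsilon^{-\alpha}\log^2(1/\epsilon)$ with $C'$ large. Lemma 4.1 gives $T^\star(\Theta,B)\le T$, and Theorem 5.1 proves (a).

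**Step 2. One set that is hard at all scales.** Step 5 of Appendix A.7 proves the claim about the ball for every $\Theta\in\mathcal T$ of rank $L$. It also proves the sample bound when $L=1$.

For $L\ge2$ and $d=L+1$, take independent polytopes $P_j=P(2^{-j},j^{-2})$ and form the Minkowski sum
$$\mathcal X=\sum_{j\ge1}\omega_jP_j,\qquad\omega_j=\frac6{\pi^2j^2}.$$
This compact convex set contains each $e_i$ and lies in the unit ball.

Here $s_j=2^{-j}$ and $r_j=j^42^{-jL}$. For fixed $\Theta$ of rank $L$, the failure probabilities in Lemma A.1(ii) are summable. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the polytopes so that, for almost every $\Theta$, conclusion (ii) holds for all large $j$.

A face of a Minkowski sum is the sum of the corresponding faces. For each such $j$, the face of $\mathcal X$ in direction $\Theta'w$ therefore contains two points that differ by $\omega_js_jz$. As in (8), the pair $\{\Theta',\Theta'+r_ju\mathbf 1^\top\}$ is incompatible whenever
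$$\epsilon<\tfrac12\omega_jr_js_j=\frac{3j^2}{\pi^2}\,2^{-j(L+1)} .$$
This pair lies in $\mathcal N_\Theta(1/(4r_j^2),\infty)$.

Given a small $\epsilon$, take the largest $j$ with $2^{-j(L+1)}\ge\epsilon$. The displayed inequality holds, and $r_j^2\le C\epsilon^\alpha\log^8(1/\epsilon)$. Theorem 3.5 gives the sample bound in (b). For $d>L+1$, take the product used in Step 4 of Appendix A.7. ∎

## Appendix B. Technical Lemmas

**Lemma B.1 (Change of measure; Kaufmann et al., 2016, Lemma 1).** Suppose the noise is $N(0,I_L)$ and $\tau$ is almost surely finite under $\Theta$ and $\Theta'$. Every event $\mathcal E$ determined by time $\tau$ satisfies
$$\frac12\,\mathbb E_\Theta\sum_{t\le\tau}\|(\Theta'-\Theta)^\top x_t\|_2^2\ge\mathrm{kl}\big(\mathbb P_\Theta(\mathcal E),\mathbb P_{\Theta'}(\mathcal E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

The reference treats finitely many arms. For a general arm set, apply the chain rule and data processing at time $\min\{\tau,n\}$ to $\mathcal E\cap\{\tau\le n\}$, and let $n\to\infty$.

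**Lemma B.2 (Optimal design; Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020, Theorem 21.1).** If $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$, there is a distribution $\pi$ on at most $d(d+1)/2$ of its points such that
$$\max_{z\in\mathcal A}z^\top\Big(\sum_{z'}\pi(z')z'z'^\top\Big)^{-1}z=d .$$

**Lemma B.3 (Least squares).** Consider a fixed design with invertible Gram matrix $V$ and independent centered $1$-sub-Gaussian noise. With probability at least $1-\delta'$,
$$\|\widehat\theta-\theta\|_V^2\le8\big(d\log5+\log(1/\delta')\big).$$

*Proof.* The inner product of $V^{1/2}(\widehat\theta-\theta)$ with any unit vector is $1$-sub-Gaussian. Its norm is at most twice its largest inner product with a $1/2$-net of the sphere. Take a union bound over a net of size at most $5^d$. ∎

**Lemma B.4 (Differentiability of monotone maps; Mignot, 1976, Theorem 1.3).** Let $\mathcal X$ be compact and convex. For almost every $\theta$, the maximizer $x(\theta)$ of $\theta^\top x$ over $\mathcal X$ is unique, and there is $C_\theta<\infty$ such that
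$$\|x'-x(\theta)\|_2\le C_\theta\|\theta'-\theta\|_2$$
for every $\theta'$ and every maximizer $x'$ for $\theta'$.

Mignot's theorem states that a maximal monotone map is differentiable almost everywhere in the interior of its domain. Applied to $\partial h$, it gives the bound for $\theta'$ near $\theta$. Boundedness of $\mathcal X$ extends it to all $\theta'$.

## Appendix C. Limitations

- The exponents of $\epsilon$ are sharp. We do not claim that the dependence on $d$, $L$ and $\phi$, or the logarithmic factors, are sharp.
- The constants in Theorem 5.5 come from density arguments and are not explicit. The theorem gives the best exponents valid for all convex sets, and a particular set can be easier.
- Our guarantees are statistical. We do not give a polynomial-time implementation of step 5 of Algorithm 1, and we report no experiments.
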